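# A feasible descent SQP algorithm whose floating-point iterates satisfy high-rank polynomial equality constraints exactly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feasible SQP methods maintain inequality constraints but relax nonlinear equalities, which a vector stored in a computer is not expected to satisfy exactly. We show that for polynomial equalities of high rank the relaxation can in principle be avoided. Fix $p$ equations with rational coefficients and degrees between $2$ and $D$. Suppose that their Birch rank exceeds a constant $r(p,D)$ and that they have one solution with finite binary expansions. We prove that every regular real solution in a bounded set can then be rounded, within distance $2^{-k}$, to an exact solution with $O(k)$ binary digits, in expected time polynomial in $k$. The same holds in every radix. This yields a feasible descent SQP algorithm whose iterates have finite expansions and satisfy all constraints exactly. It converges globally under linear independence on a compact level set and uniform bounds on the Hessian approximations. It converges superlinearly under second-order sufficiency and a Dennis–Moré condition, without strict complementarity. The constant $r(p,D)$ is not explicit, and the time bound excludes a precomputation that depends only on the equations and the radix.

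*MSC:* 90C30; 90C55; 11D72; 11Y50

*Keywords:* Feasible SQP; Nonlinear equality constraints; Exact feasibility; Forms in many variables; Superlinear convergence

## 1. Introduction

This paper concerns the problem
$$
\text{(P)}\qquad \min f_0(x)\quad\text{s.t.}\quad f_j(x)\le0,\ \ j=1,\dots,q,\qquad h(x)=0,
$$
where $x\in\mathbb R^n$, the $f_j$ are smooth, and $h=(h_1,\dots,h_p)$ is polynomial. Its feasible set is denoted by $X$. We fix a radix $b\ge2$ and write $\mathbb D=\mathbb Z[1/b]$ for the numbers with a finite expansion, that is, the floating-point numbers of arbitrary length. A zero of $h$ is *regular* if the Jacobian $h'$ has rank $p$ there.

A feasible descent method can be stopped at any time with a usable point. For inequality constraints, Panier and Tits [17] combined this property with superlinear convergence. Nonlinear equalities are usually added by the device of Mayne and Polak [16], which imposes $h\le0$ and penalizes the slack; see Lawrence and Tits [15]. Jian, Tang, Hu and Zheng [11] obtained in this way a method with one quadratic program per iteration and explicit corrections, which converges superlinearly without strict complementarity. In these methods the equalities are guaranteed only in the limit. Methods that return to the constraint manifold by an inner iteration [10,22] satisfy them up to a tolerance.

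There is an arithmetic obstacle to doing better. The unit circle has a rational parametrization, yet it contains only four points with finite binary expansions [1]. Even a closed formula for the feasible set therefore need not produce feasible floating-point vectors.

Efficient constructions with prescribed denominators are known for special quadratic equations, such as those of higher-dimensional spheres and unitary groups [13,20]. For general systems in many variables, the circle method [4,6,21] shows that integer solutions are plentiful. It only counts them, however, and exhaustive search takes time exponential in the number of digits. Algebraic methods give Zariski density of rational points over suitable fields [3,14] and rational parametrizations over $\mathbb C$ [8,9], without control of denominators. We know of no earlier polynomial-time construction of exact floating-point solutions for general high-rank systems of arbitrary degree.

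We give such a construction and build an SQP method on it. Assume that $h$ is fixed, has rational coefficients and sufficiently high rank, and has one zero in $\mathbb D^n$. Our results are these:

- given a ball that contains a regular real zero of $h$ in its interior, a randomized procedure finds an exact zero in $\mathbb D^n$ in that ball, in expected polynomial time and with linearly many digits (Theorem 2.1);
- from a feasible starting point in $\mathbb D^n$, and with one quadratic program per iteration, all iterates stay in $X\cap\mathbb D^n$ and the objective itself decreases;
- under linear independence on a compact level set and uniform bounds on the Hessian approximations, all accumulation points are KKT points (Theorem 4.1);
- under second-order sufficiency and a Dennis–Moré condition as well, convergence is superlinear without strict complementarity, and accuracy $\epsilon$ is reached with $O(\log(1/\epsilon))$ digits (Theorem 5.3).

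The first result is the main one. Its proof moves to an affine space on which $h$ vanishes along a small sphere. It does so without introducing forbidden denominators, and what remains is to write a number as a sum of four squares.

Several ingredients come from earlier work. Lowering the degree along nested linear spaces is the classical approach to unirationality [9]. Realizing a prescribed polynomial as a restriction of one of high rank is an idea of Kazhdan and Ziegler [12]. The reduction of higher degrees to sums of squares goes back to Hilbert's solution of Waring's problem, and we use the general form proved by Dol'nikov and Karasev [7]. Absorbing a rounding error in four spare coordinates is a device from [13]. The working set, the tilted direction and the unit-step argument of our SQP method are adapted from [11].

Section 2 develops the rounding procedure and Section 3 states the algorithm. Sections 4 and 5 treat global and superlinear convergence. Section 6 gives examples that delimit the hypotheses, and Section 7 concludes.

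## 2. Exact rounding

Let $F_1,\dots,F_s$ be polynomials on $\mathbb C^N$ of degree at least two, with leading forms $\bar F_i$. Their (Birch) *rank* is the least codimension of
$$
\Big\{x\in\mathbb C^N:\ \sum_i c_i\nabla\bar F_i(x)=0\Big\},
$$
where $c\in\mathbb C^s$ ranges over the nonzero vectors supported on polynomials of one common degree.

For quadratics this is the least rank of a nontrivial combination of the Hessians. The polynomial $x_1^D+\dots+x_N^D-1$ has rank $N$. A system with generic leading forms has rank at least $N-s+1$; see [6, Lemma 3.1].

The following is assumed from now on. The constant $r(p,D)$ is fixed in the proof of Lemma 2.5 and does not depend on $n$ or $b$.

**(H1)** The $h_j$ have rational coefficients and degrees $2\le D_j\le D$, their rank exceeds $r(p,D)$, and they have a common zero in $\mathbb D^n$.

After a translation and a scaling, we may suppose in this section that $h(0)=0$ and that $h$ has integer coefficients.

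We use five known results. In them, all forms have degrees between $1$ and $D$.

**(R1)** (Dol'nikov and Karasev [7, Theorems 1 and 4], applied to one form after another.) Given $s,D,L$, there is $N$ such that for any $s$ real forms $F_i$ on $\mathbb R^N$ some linear isometry $C:\mathbb R^L\to\mathbb R^N$ makes every $F_i(Cw)$ divisible by $\|w\|^2$.

**(R2)** (Brauer [5]; Wooley [23] for the uniformity.) Given $s,D$, there is $N$ such that, for every prime $\ell$, any $s$ forms in $N$ variables over $\mathbb Q_\ell$ have a nontrivial common zero.

**(R3)** (Regularization, after Schmidt and Ananyan–Hochster; see [3, Propositions 3.2, 3.8 and Theorems 3.5, 3.7].) Given $s,D$ and a function $\Phi$, there is $s_0$ with the following property. For any $s$ rational forms there are a rational subspace $E$ of codimension at most $s_0$ and $s'\le s_0$ rational forms on $E$, of degrees at least two and rank above $\Phi(s')$, whose ideal contains the restrictions of the given forms to $E$.

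**(R4)** (Birch [4]; Browning and Heath-Brown [6, Theorem 1.2, Corollary 1.3 and the paragraph after Theorem 1.7].) Consider $s$ rational forms of degrees at least two whose rank is large enough in terms of $s,D$. If they have a nonsingular zero over every $\mathbb Q_\ell$, then each nonsingular real zero is a limit of rational zeros.

**(R5)** (Rabin and Shallit [18].) A nonnegative integer can be written as a sum of four integer squares in expected time polynomial in its length.

We begin with two dimension counts.

**Lemma 2.1.** *Let $F_1,\dots,F_s$ be polynomials on $\mathbb C^N$ of degrees $k_i\ge2$ and rank $B$. Let $\mathcal P$ be the space of tuples $(P_i)$ of polynomials in $w\in\mathbb C^L$ with $\deg P_i<k_i$. Consider pairs $(z,A)\in\mathbb C^N\times\mathbb C^{N\times L}$.*

(i) *If $(\psi_i)$ is a nonzero linear functional on $\mathcal P$, then the solutions of the $N$ equations $\sum_i\psi_i(\nabla F_i(z+Aw))=0$ have codimension at least $B$.*

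(ii) *The pairs for which $\zeta\mapsto(F_i'(z+Aw)\zeta)_i$ does not map $\mathbb C^N$ onto $\mathcal P$ form an algebraic set of codimension at least $B-\dim\mathcal P$.*

*If the $F_i$ are forms, both statements also hold for matrices $A$ alone, with $z=0$ and with $P_i$ ranging over the forms of degree $k_i-1$.*

**Proof.** (i) Let $k=\max\{k_i:\psi_i\ne0\}$. The equations have degree at most $k-1$ in $(z,A)$, and their parts of degree $k-1$ are
$$
\sum_{k_i=k}\psi_i\big(\nabla\bar F_i(z+Aw)\big).
$$
These parts vanish at the points at infinity of the solution set. Hence the cone $Z$ that they define has dimension at least that of the solution set.

The $(k-1)$-th powers of affine functions span the polynomials of degree less than $k$. So there is an affine function $l$ for which the numbers $c_i=\psi_i(l^{k-1})$, $k_i=k$, are not all zero. On the $N$-dimensional subspace of pairs with $z+Aw=l(w)x$, $x\in\mathbb C^N$, the equations of $Z$ read $\sum c_i\nabla\bar F_i(x)=0$. Thus $Z$ meets this subspace in dimension at most $N-B$. Every component of $Z$ contains the origin, so $\operatorname{codim}Z\ge B$.

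(ii) The map fails to be onto exactly when a nonzero functional annihilates its image. Take the union of the sets in (i) over all functionals.

For the last assertion, regard the first column of $A$ as $z$ and set $w_1=1$. □

**Lemma 2.2.** *Let $\Sigma\subset\mathbb C^{N\times L}$ be algebraic of codimension greater than $N'L$, where $N'\le N$. There is an injective $M\in\mathbb Q^{N\times N'}$ such that $MC\notin\Sigma$ for every injective $C\in\mathbb C^{N'\times L}$.*

**Proof.** For injective $C$ the linear map $M\mapsto MC$ is onto. The pairs $(M,C)$ with $C$ injective and $MC\in\Sigma$ therefore have dimension at most $N'L+NN'-\operatorname{codim}\Sigma<NN'$. Their projections lie in a proper algebraic set of matrices $M$, whereas injective rational matrices are Zariski dense. □

For $L=1$ the lemma gives a rational subspace of dimension $N'$ that meets $\Sigma$ at most in the origin. We now transfer (R1) to the rationals, giving up the isometry.

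**Lemma 2.3.** *Given $s,D$ and $L\ge2$, there is $N$ such that for any $s$ rational forms $F_i$ on $\mathbb Q^N$, of degrees between $1$ and $D$, some injective $A\in\mathbb Q^{N\times L}$ makes every $F_i(Aw)$ divisible by $\|w\|^2$.*

**Proof.** Divisibility passes from the generators of an ideal to its members. By (R3), with $N\ge s_0+L$, we may thus suppose that the forms have degrees at least two and that their rank $B$ is as large as we wish in terms of their number, $D$ and $L$. If no forms remain, any injective $A$ will do.

The requirement on $A$ is the system of rational forms
$$
\psi(F_i\circ A)=0, \tag{2.1}
$$
where, for each $i$, $\psi$ runs through a basis of the functionals on forms of degree $\deg F_i$ that annihilate the multiples of $\|w\|^2$. The number of equations is bounded in terms of the number of forms, $D$ and $L$.

A nontrivial combination of equations of equal degree has the form $\sum\psi_i(F_i\circ A)$, with the $\psi_i$ not all zero. Its critical points satisfy $\sum\psi_i(w_l\nabla F_i(Aw))=0$ for every $l$. For some $l$ the functionals $\psi_i(w_l\,\cdot)$ are not all zero. By Lemma 2.1(i), system (2.1) has rank at least $B$.

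Let $\Sigma$ be the set of matrices in Lemma 2.1(ii). The derivative of $A\mapsto(F_i\circ A)_i$ sends a matrix with columns $\zeta_l$ to $(\sum_l w_lF_i'(Aw)\zeta_l)_i$. It is onto when $A\notin\Sigma$, so (2.1) is nonsingular outside $\Sigma$.

For large $B$, take $M$ from Lemma 2.2 and apply (R1) to the forms $F_i\circ M$. This gives an injective real solution $MC\notin\Sigma$. Next, apply the case $L=1$ of Lemma 2.2 to the vector space of all matrices $A$, and use (R2) on the resulting subspace. This gives a solution outside $\Sigma$ over every $\mathbb Q_\ell$. By (R4), rational solutions come arbitrarily close to $MC$, and those close enough are injective. □

Next we construct a model system whose lower-order perturbations can be solved without division. Put $W_1=\mathbb R^4$. For $k=1,\dots,D-1$, let $Y_k$ be the space of tuples $(y_{k,j})_{j:D_j>k}$ of forms of degree $k-1$ on $W_k$, and put
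$$
W_{k+1}=W_k\oplus Y_k .
$$
We use the coefficients of the forms as orthonormal coordinates, so that $W_D=\mathbb R^K$ for some $K\ge5$. For $w\in\mathbb R^K$, let $\pi_kw$ be its projection on $W_k$ and let $y_{k,j}(w)$ be its components in $Y_k$. Define
$$
g_j(w)=\sum_{k=1}^{D_j-1}y_{k,j}(w)[\pi_kw],\qquad j=1,\dots,p,
$$
where brackets denote evaluation of a form. Then $g_j$ has integer coefficients and degree $D_j-1$, and it vanishes on $W_1$. Directly from the definition, for $v\in W_k$ and $\xi\in Y_k$,
$$
g_j(v+\xi)=\begin{cases}g_j(v)+\xi_j[v],&D_j>k,\\ g_j(v),&D_j\le k.\end{cases} \tag{2.2}
$$

**Lemma 2.4.** *Let $P=(P_j)$ range over the tuples of polynomials on $\mathbb R^K$ with $\deg P_j\le D_j-2$. There is a vector $U(P)\in W_1^\perp$, whose coordinates are integer polynomials in the coefficients of $P$, such that $U(0)=0$ and*
$$
(g+P)(U(P)+v)=0\qquad\text{for all }v\in W_1 .
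$$

**Proof.** For $k=D-1,\dots,0$ we construct $u_k\in W_1^\perp$ such that each polynomial
$$
E_{k,j}(v)=(g_j+P_j)(u_k+v)-g_j(v),\qquad v\in W_{k+1},
$$
has degree less than $\min\{k,D_j-1\}$. Start with $u_{D-1}=0$.

Given $u_k$ with $k\ge1$, define $\xi\in Y_k$ by letting $-\xi_j$ be the part of degree $k-1$ of $E_{k,j}$, restricted to $W_k$. Put $u_{k-1}=u_k+\xi$. If $D_j>k$, then (2.2) gives
$$
E_{k-1,j}(v)=\xi_j[v]+E_{k,j}(v+\xi),\qquad v\in W_k .
$$
Since $\deg E_{k,j}\le k-1$, translation does not change its part of degree $k-1$, and that part cancels. If $D_j\le k$, then $E_{k-1,j}(v)=E_{k,j}(v+\xi)$, which still has degree less than $D_j-1$. This completes the induction.

Finally, $E_{0,j}=0$ and $g=0$ on $W_1$, so we take $U(P)=u_0$. Only additions, subtractions and multiplications were used, and every $\xi$ vanishes when $P=0$. □

Fix $L>K$ so large that (R1) provides an isometry $\mathbb R^K\to\mathbb R^L$ for any $pD$ forms on $\mathbb R^L$. From now on, $\mathcal P$ is the space of tuples of polynomials in $L$ variables with degrees less than $D_1,\dots,D_p$. For such a tuple $R$, in any number of variables, $R^\sharp$ denotes the tuple of its homogeneous parts of degrees $D_j-1$.

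**Lemma 2.5.** *If $r(p,D)$ is large enough, there is $A\in\mathbb Z^{n\times L}$ for which the map*
$$
\Theta:\ z\mapsto h(z+A\,\cdot)-h(A\,\cdot)\in\mathcal P
$$
*has the following properties.*

(i) *$h_j(Aw)=\|w\|^2a_j(w)$ with integer polynomials $a_j$ of degree at most $D_j-2$.*

(ii) *The set of $z\in\mathbb C^n$ where $\Theta'(z)$ is not onto has codimension greater than $p$.*

(iii) *For every prime $\ell$, the set $\Theta(\mathbb Z_\ell^n)$ contains an $\ell$-adic neighborhood of $0$.*

(iv) *The map $z\mapsto\Theta(z)^\sharp$ is linear and onto the tuples of forms of degrees $D_j-1$.*

**Proof.** Let $N_1$ be the number in Lemma 2.3 for $pD$ forms and our $L$. Let $N_2\ge p$ be at least the number in (R2) for $D\dim\mathcal P$ forms. Define $r(p,D)$ as the maximum of
$$
\dim\mathcal P+N_2+N_1L
$$
over the finitely many sequences $(D_j)$.

We have $\Theta'(z)\zeta=h'(z+A\,\cdot)\zeta$. The critical set $\Sigma_A$ of $\Theta$ is therefore the fibre over $A$ of the set in Lemma 2.1(ii). The matrices with $\operatorname{codim}\Sigma_A\le N_2$ consequently lie in an algebraic set of codimension at least
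$$
\operatorname{rank}h-\dim\mathcal P-N_2>N_1L .
$$
Choose $M\in\mathbb Q^{n\times N_1}$ for this set by Lemma 2.2. Since $h(0)=0$, we can apply Lemma 2.3 to all homogeneous components of $h\circ M$. Scale the resulting injective matrix $C$ so that $A=MC$ is integral.

Then $\operatorname{codim}\Sigma_A>N_2$, which gives (ii). Also $h_j(Aw)$ is divisible by $\|w\|^2$, and the quotient is integral because $\|w\|^2$ is monic in $w_1$. This gives (i).

For (iii), take a rational subspace of dimension $N_2$ that meets $\Sigma_A$ at most in $0$. The coordinates of $\Theta$ are polynomials of degree at most $D$ without constant terms. By (R2), all their homogeneous components vanish at a nonzero $\mathbb Q_\ell$-point $z$ of this subspace. After scaling, $z\in\mathbb Z_\ell^n$. Thus $\Theta(z)=0$ and $\Theta'(z)$ is onto, and the $\ell$-adic implicit function theorem applies.

Finally, $\Theta(z)^\sharp=(\bar h_j'(Aw)z)_j$ is linear in $z$. It is onto because $\Theta'$ is onto at some point. □

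We can now describe the precomputed data. Congruences are taken in $\mathbb D$ and apply to each entry or coefficient.

Let $C_0:\mathbb R^K\to\mathbb R^L$ be the inclusion of the first $K$ coordinates. Let $J$ be a rational right inverse of the map in Lemma 2.5(iv), and let $\Delta$ be a common denominator of its entries. By Lemma 2.5(iii), there is a power $m$ of $\Delta$ such that $m\,g\circ C_0^T\in\Theta(\mathbb Z_\ell^n)$ for all primes $\ell$ dividing $\Delta$. Put $\mu=m\Delta$. The Chinese remainder theorem gives $z^*\in\mathbb Z^n$ with
$$
\Theta(z^*)\circ C_0\equiv mg\pmod\mu . \tag{2.3}
$$
Since $b$ is a unit of the finite ring $\mathbb D/\mu\mathbb D$, there is also an integer $k_0\ge1$ with $b^{k_0}\equiv1\pmod\mu$.

For a unit vector $v\in\mathbb R^L$, write $S_v=I-2vv^T$. A rotation in the coordinate plane $(i,i')$ equals $S_vS_{e_i}$ for a unit vector $v$ in that plane. By the Givens factorization of $SO(L)$, every linear isometry $\mathbb R^K\to\mathbb R^L$ can be written as
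$$
C=S_{v_1}S_{e_{i_1}}\cdots S_{v_\nu}S_{e_{i_\nu}}C_0, \tag{2.4}
$$
with unit vectors $v_1,\dots,v_\nu$ in a fixed sequence of coordinate planes.

Let $\beta$ be a tuple of polynomials on $\mathbb R^K$ with $\deg\beta_j\le D_j-3$, so that $\beta_j=0$ if $D_j=2$. For a scalar $t$, define
$$
R(z,C,\beta,t)(w)=\Theta(z)(Cw)+\mu t\,a(Cw)-(\|w\|^2-\mu t)\beta(w)-mt\,g(w).
$$
Its $j$-th component has degree less than $D_j$. If $C$ is an isometry, Lemma 2.5(i) gives the identity
$$
h(z+ACw)=mt\,g(w)+R(z,C,\beta,t)(w)+(\|w\|^2-\mu t)\big(a(Cw)+\beta(w)\big). \tag{2.5}
$$
Fix an integer $\gamma\ge\|A\|+1$. Given $y$, $\rho$ and $t>0$, consider the real system
$$
R(z,C,\beta,t)=0,\qquad \|z-y\|+\gamma\sqrt{\mu t}\le\rho, \tag{2.6}
$$
in the unknowns $z$, $\beta$ and the unit vectors of (2.4). The integers $c_1,c_2$ below depend only on the precomputed data and are chosen in the proof of Theorem 2.1.

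**Procedure ROUND$(y,\rho)$**

The input is $y\in\mathbb Q^n$ and a rational $\rho>0$, of total bit length $\Lambda$.

*Step (i):* Let $t$ be the largest power of $b^{-k_0}$ with $t\le2^{-c_1\Lambda}$, and put $\eta=2^{-c_2\Lambda}$. If (2.6) has no solution, report failure. Otherwise select a solution $(z,C,\beta)$ of norm $2^{O(\Lambda)}$.

*Step (ii):* Approximate it to within $O(\eta)$ by $(\tilde z,\tilde C,\tilde\beta)$, with entries in $\mathbb D$, such that
$$
\tilde C^T\tilde C=I,\qquad \tilde z\equiv z^*,\quad \tilde C\equiv C_0,\quad \tilde\beta\equiv0\pmod\mu .
$$

*Step (iii):* With $\tilde R=R(\tilde z,\tilde C,\tilde\beta,t)$, compute
$$
\hat z=\tilde z-J(\tilde R^\sharp\circ\tilde C^T),\qquad P=\frac{R(\hat z,\tilde C,\tilde\beta,t)}{mt},\qquad u=U(P).
$$

*Step (iv):* Find $v\in\mathbb D^4\subset W_1$ with $\|v\|^2=\mu t-\|u\|^2$. Return $x=\hat z+A\tilde C(u+v)$.

**Theorem 2.1.** *Fix $b$ and a system $h$ satisfying (H1). Procedure ROUND runs in expected time polynomial in $\Lambda$. It either reports failure or returns a vector with $O(\Lambda)$ digits such that*
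$$
x\in\mathbb D^n,\qquad h(x)=0,\qquad \|x-y\|\le\rho .
$$
*It never reports failure if $h$ has a regular real zero at distance less than $\rho$ from $y$.*

**Proof.** *Solvability of (2.6).* Suppose that the open ball contains a regular zero. Near that zero, $h^{-1}(0)$ is a manifold of dimension $n-p$. By Lemma 2.5(ii), the open ball contains a zero $\bar x$ at which $\Theta'(\bar x)$ is onto.

The constant term of $\Theta(\bar x)$ is $h(\bar x)=0$. By the choice of $L$, there are an isometry $C$ and an admissible $\beta$ with $\Theta(\bar x)(Cw)=\|w\|^2\beta(w)$. This says that $R(\bar x,C,\beta,0)=0$. The derivative of $R$ in $z$ is onto at this point, because $C$ is injective. The implicit function theorem gives $z(t)\to\bar x$ with $R(z(t),C,\beta,t)=0$. Hence (2.6) is solvable for all sufficiently small $t>0$.

By quantifier elimination, solvability of (2.6) is determined by the signs of finitely many fixed integer polynomials in $(y,\rho,t)$. Substitute the input and clear denominators. The resulting polynomials in $t$ have coefficients with $O(\Lambda)$ bits. By Cauchy's root bound, there is $c_1$ such that those which are not identically zero have no root in $(0,2^{-c_1\Lambda}]$. So (2.6) is solvable on this whole interval, and the procedure does not fail.

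*Step (i).* System (2.6) has a fixed semialgebraic description whose coefficients have $O(\Lambda)$ bits. In polynomial time one can decide whether it is solvable, find a real algebraic solution of norm $2^{O(\Lambda)}$, and approximate that solution to $O(\Lambda)$ digits [2, Chapters 10 and 13]. In the rest of the proof we assume only that a solution was found.

*Step (ii).* The approximations $\tilde z$ and $\tilde\beta$ are obtained by rounding to fine grids in $z^*+\mu\mathbb D^n$ and $\mu\mathbb D$.

Let $v$ be one of the unit vectors in (2.4), lying in the plane $(i,i')$. Choose $\tilde v_i\in1+\mu^2\mathbb D$ and $\tilde v_{i'}\in\mu\mathbb D$ so that $(\tilde v_i,\tilde v_{i'})$ is within $\eta^2/2$ of $(1-\eta^2)v$. Then
$$
1-\tilde v_i^2-\tilde v_{i'}^2\in\mu^2\mathbb D\cap[0,3\eta^2].
$$
A nonnegative element of $\mathbb D$ is a nonnegative integer divided by an even power of $b$. So (R5) writes the displayed number as a sum of four squares of elements of $\mu\mathbb D$. Place these elements in four other coordinates, which is possible since $L\ge6$, and set the remaining coordinates to zero.

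We obtain a unit vector $\tilde v\in\mathbb D^L$ with $\tilde v\equiv e_i\pmod\mu$ and $\|\tilde v-v\|=O(\eta)$. In particular $S_{\tilde v}S_{e_i}\equiv I\pmod\mu$. Using these vectors in (2.4) gives the required $\tilde C$.

*Step (iii).* The congruences of Step (ii), together with (2.3) and $t\equiv1$, give $\tilde R\equiv0\pmod\mu$. Since $\Delta J$ is integral, $\hat z-\tilde z\in m\mathbb D^n$. It follows that $R(\hat z,\tilde C,\tilde\beta,t)\equiv0\pmod m$. As $t$ is a unit of $\mathbb D$, the coefficients of $P$ lie in $\mathbb D$. Moreover, by Lemma 2.5(iv),
$$
R(\hat z,\tilde C,\tilde\beta,t)^\sharp=\tilde R^\sharp-\tilde R^\sharp\circ(\tilde C^T\tilde C)=0 .
$$
Thus $\deg P_j\le D_j-2$, Lemma 2.4 applies, and $u\in\mathbb D^K$.

We have $R(z,C,\beta,t)=0$, $1/t\le2^{O(\Lambda)}$ and $U(0)=0$, and all maps involved are fixed polynomials. Hence there is $c_3$ such that, for every sufficiently large $c_2$,
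$$
\|\hat z-z\|,\ \|P\|,\ \|u\|\le2^{c_3\Lambda}\eta .
$$
Fix $c_2$ so large that this bound is at most $\sqrt{\mu t}$.

*Step (iv).* The number $\mu t-\|u\|^2$ is a nonnegative element of $\mathbb D$, so (R5) supplies $v$. Since $u\perp W_1$, the vector $w=u+v$ satisfies $\|w\|^2=\mu t$. By (2.5) and Lemma 2.4,
$$
h(x)=mt\,(g+P)(u+v)=0 .
$$
Clearly $x\in\mathbb D^n$, and
$$
\|x-y\|\le\|z-y\|+\|\hat z-z\|+\|A\|\sqrt{\mu t}\le\rho .
$$
After the approximations have been chosen, Steps (ii)–(iv) use a fixed number of arithmetic operations and calls to (R5), all on numbers with $O(\Lambda)$ digits. This proves the bounds on time and length. □

**Remark 2.1.** The same precomputed data serve for the equations $h(x)=\omega$, where $\omega$ is part of the input and ranges over the dense set $\mu\mathbb D^p$. One replaces $R$ by $R-\omega$, and the proof is unchanged.

## 3. Algorithm

Let $x^0\in X\cap\mathbb D^n$ be a starting point. We add two assumptions.

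**(H2)** The functions $f_0,\dots,f_q$ are twice continuously differentiable.

**(H3)** The set $\Omega=\{x\in X:f_0(x)\le f_0(x^0)\}$ is compact. At each of its points, the gradients of the $h_j$ and of the active inequality constraints are linearly independent.

The algorithm balances three orders of magnitude in the length $\sigma$ of the step. An explicit correction leaves a constraint error of order $\sigma^3$. Rounding uses a larger radius, of order $\sigma^\kappa$, so that the ball meets $h^{-1}(0)$. The inequalities receive a still larger margin, at least of order $\sigma^\theta$, which rounding cannot destroy. For the unit step all three are $o(\sigma^2)$, so the Maratos effect does not occur.

As usual, the quadratic program and the explicit formulas are analyzed in real arithmetic. They only supply the input of ROUND, which works with finite expansions.

**Algorithm A**

*Parameters:* $\alpha\in(0,\tfrac12)$, $2<\theta<\kappa<3$, $\varepsilon_{-1}>0$.

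*Data:* $x^0$ and a symmetric positive definite $H_0$. Set $k=0$.

*Step 1: Working set.* Write $x=x^k$ and $H=H_k$. For $\varepsilon>0$, let $I=\{j\ge1:f_j(x)\ge-\varepsilon\}$, $c=(f_I,h)$ and $N=c'(x)^T$. Starting from $\varepsilon_{k-1}$, halve $\varepsilon$ until $\det(N^TN)\ge\varepsilon$. Set $\varepsilon_k=\varepsilon$, $I_k=I$ and $Q=N(N^TN)^{-1}$.

*Step 2: Quadratic program.* Find the solution $d_0=d_0^k$ and multiplier $\lambda=\lambda^k$ of
$$
\min\ \nabla f_0(x)^Td+\tfrac12d^THd\quad\text{s.t.}\quad f_j(x)+\nabla f_j(x)^Td\le0\ \ (j\in I_k),\quad h'(x)d=0 .
$$
If $d_0=0$, stop.

*Step 3: Tilting.* Let $e$ have entries $1$ in the inequality positions of $c$ and $0$ in the equality positions. Set
$$
\delta=\frac{\|d_0\|^{\theta-2}\,d_0^THd_0}{1+2\|d_0\|^{\theta-2}\,|\nabla f_0(x)^TQe|},\qquad d=d_0-\delta Qe .
$$

*Step 4: Search with exact rounding.* For $\tau=1,\frac12,\frac14,\dots$, compute
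$$
y(\tau)=x+\tau d-Q\big(c(x+\tau d)-c(x)-\tau N^Td\big).
$$
Let $\rho$ be the largest integer power of $b$ not exceeding $(\tau\|d_0\|)^\kappa$. Let $\hat y$ be a point of $(\rho/n)\mathbb Z^n$ nearest to $y(\tau)$, and call ROUND$(\hat y,\rho)$. Let $\tau_k$ be the first $\tau$ for which a point $x(\tau)$ is returned and
$$
f_0(x(\tau))\le f_0(x)+\alpha\tau\nabla f_0(x)^Td,\qquad f_j(x(\tau))\le0\quad(j=1,\dots,q). \tag{3.1}
$$

*Step 5: Update.* Set $x^{k+1}=x(\tau_k)$, choose a symmetric positive definite $H_{k+1}$, increase $k$ by one and return to Step 1.

The quadratic program is strictly convex and has the feasible point $0$. Its optimality conditions include
$$
\nabla f_0(x)+Hd_0+N\lambda=0,\qquad \lambda_j\ge0\ \ (j\in I_k),\qquad \lambda^T(c(x)+N^Td_0)=0 . \tag{3.2}
$$
Put $\chi=-\lambda^Tc(x)$, which is nonnegative because $x$ is feasible. Then (3.2) and the choice of $\delta$ give
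$$
\nabla f_0(x)^Td_0=-d_0^THd_0-\chi,\qquad \nabla f_0(x)^Td\le-\tfrac12d_0^THd_0 . \tag{3.3}
$$

## 4. Global convergence analysis

We make the usual assumption on the matrices.

**(H4)** There are $\underline a,\bar a>0$ with $\underline aI\preceq H_k\preceq\bar aI$ for all $k$.

The results below hold whichever random choices ROUND makes. All implied constants are independent of $k$.

**Lemma 4.1.** *Assume (H1)–(H4). As long as the iterates lie in $\Omega$, Step 1 is finite and $\varepsilon_k\ge\varepsilon_*$ for a constant $\varepsilon_*>0$. The quantities $Q$, $d_0$ and $\lambda$ are bounded, and $\delta$ lies between two positive multiples of $\|d_0\|^\theta$.*

**Proof.** The test in Step 1 succeeds on all of $\Omega$ once $\varepsilon$ is small enough. Otherwise it would fail along a convergent sequence in $\Omega$, with $\varepsilon\to0$ and a constant set $I$. The constraints in $I$ would be active at the limit and the determinant would vanish there, contrary to (H3).

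This gives $\varepsilon_*$, and $\det(N^TN)\ge\varepsilon_*$ bounds $Q$. By (3.3), $\|d_0\|\le\|\nabla f_0(x)\|/\underline a$. By (3.2), $\lambda=-Q^T(\nabla f_0(x)+Hd_0)$. The bounds on $\delta$ now follow from its definition. □

**Lemma 4.2.** *Assume (H1)–(H4). There is $\bar\sigma>0$ with the following property. If $x\in\Omega$, $0<\tau\le1$ and $0<\sigma:=\tau\|d_0\|\le\bar\sigma$, then ROUND returns a point $x(\tau)\in X\cap\mathbb D^n$, and*
$$
x(\tau)=x+\tau d+O(\sigma^2),\qquad c(x(\tau))=c(x)+\tau N^Td+O(\sigma^\kappa). \tag{4.1}
$$

**Proof.** By Lemma 4.1, $\tau d=O(\sigma)$, so the vector multiplying $Q$ in Step 4 is $O(\sigma^2)$. Since $N^TQ=I$, Taylor's formula gives
$$
y(\tau)=x+\tau d+O(\sigma^2),\qquad c(y(\tau))=c(x)+\tau N^Td+O(\sigma^3).
$$
We have $N^Td=N^Td_0-\delta e$. Its equality components vanish, so $h(y(\tau))=O(\sigma^3)$.

The Jacobian $h'$ is onto on the compact set $\Omega$. The implicit function theorem therefore gives a regular zero of $h$ within $O(\sigma^3)$ of $y(\tau)$. Since $\kappa<3$, this distance is less than $\rho/2$ for small $\sigma$. Also $\|\hat y-y(\tau)\|\le\rho/2$. By Theorem 2.1, ROUND returns a zero $x(\tau)\in\mathbb D^n$ within $2\rho$ of $y(\tau)$. This proves (4.1).

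For $j\in I_k$ we obtain
$$
f_j(x(\tau))\le(1-\tau)f_j(x)-\tau\delta+O(\sigma^\kappa).
$$
Here $\tau\delta$ is at least a positive multiple of $\sigma^\theta$, and $\theta<\kappa$. So the right side is negative for small $\sigma$. For the other inequality constraints, $f_j(x(\tau))\le-\varepsilon_*+O(\sigma)<0$. □

**Theorem 4.1.** *Assume (H1)–(H4). Algorithm A is well defined, all its iterates lie in $X\cap\mathbb D^n$, and $f_0(x^k)$ decreases strictly. The number of calls to ROUND per iteration is bounded. Either the algorithm stops at a KKT point of (P), or $d_0^k\to0$, $x^{k+1}-x^k\to0$, and every accumulation point is a KKT point.*

**Proof.** Let $x=x^k\in\Omega$. If $d_0=0$, then (3.2) shows that $x$ is a KKT point. Otherwise, for $\tau\|d_0\|\le\bar\sigma$, (3.3) and (4.1) give
$$
f_0(x(\tau))-f_0(x)-\alpha\tau\nabla f_0(x)^Td\le-\tfrac12(1-\alpha)\underline a\,\tau\|d_0\|^2+O(\tau^2\|d_0\|^2).
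$$
Since $d_0$ is bounded, there is $\bar\tau\in(0,1]$, independent of $k$, such that every $\tau\le\bar\tau$ is accepted. Hence $\tau_k\ge\bar\tau/2$, $x^{k+1}\in\Omega\cap\mathbb D^n$, and
$$
f_0(x^{k+1})\le f_0(x^k)-\tfrac14\alpha\bar\tau\underline a\|d_0^k\|^2 .
$$
If the sequence is infinite, then $d_0^k\to0$, and (4.1) gives $x^{k+1}-x^k\to0$. Given an accumulation point, pass to a subsequence converging to it on which $I_k$ is constant and $\lambda^k$ converges. The limit of (3.2) is the KKT system of (P). □

## 5. Strong and superlinear convergence

Suppose that the sequence is infinite. Let $\mathcal L$ be the Lagrangian of (P), and extend $\lambda^k$ by zeros to all constraints. For a KKT pair $(x^*,\lambda^*)$, put $G=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$. Let $I^+$ be the set of inequalities with $\lambda_j^*>0$, and let $\Pi$ be the orthogonal projector onto
$$
T=\{d:\ h'(x^*)d=0,\ \nabla f_j(x^*)^Td=0\ (j\in I^+)\}.
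$$

**(H5)** Some accumulation point $x^*$ satisfies the second-order sufficient condition: $d^TGd>0$ for every nonzero $d\in T$ such that $\nabla f_j(x^*)^Td\le0$ for all active inequalities.

**(H6)** $\|\Pi(G-H_k)d_0^k\|=o(\|d_0^k\|)$.

Strict complementarity is not assumed. The corresponding assumptions in [11] are the strong second-order condition and the unprojected form of (H6).

We use Robinson's stability theorem [19]. Perturb (P) by adding a linear term to the objective and constants to the constraints. Under linear independence and (H5), every KKT pair of the perturbed problem close to $(x^*,\lambda^*)$ lies within a constant multiple of the size of the perturbation from $(x^*,\lambda^*)$. In particular, $x^*$ is an isolated KKT point of (P).

**Theorem 5.1.** *Under (H1)–(H5), $x^k\to x^*$ and $\lambda^k\to\lambda^*$.*

**Proof.** The sequence is bounded and $x^{k+1}-x^k\to0$, so its set of accumulation points is connected. By Theorem 4.1 this set consists of KKT points, and it contains the isolated KKT point $x^*$. Hence it equals $\{x^*\}$. The multipliers $\lambda^k$ are bounded, and each of their limit points is a multiplier at $x^*$. That multiplier is unique by (H3). □

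**Theorem 5.2.** *Under (H1)–(H6), $\tau_k=1$ for all large $k$.*

**Proof.** For large $k$, Lemma 4.2 applies with $\tau=1$. The point $x^+=x(1)$ is feasible and equals $x+d_0+O(\|d_0\|^2)$. It remains to check the descent test.

For $j\in I^+$ the multipliers $\lambda_j^k$ are eventually bounded away from zero. Therefore $\nabla f_j(x)^Td_0=-f_j(x)=O(\chi)$. Together with $h'(x)d_0=0$, this gives $d_0-\Pi d_0=O(\chi)+o(\|d_0\|)$. By (H6),
$$
d_0^T(G-H)d_0=o(\|d_0\|^2+\chi). \tag{5.1}
$$
Since $\nabla_x\mathcal L(x,\lambda)=-Hd_0$, we have
$$
\mathcal L(x^+,\lambda)-\mathcal L(x,\lambda)=-d_0^THd_0+\tfrac12d_0^TGd_0+o(\|d_0\|^2).
$$
By (3.2) and (4.1), and because $\theta,\kappa>2$,
$$
\lambda^T\big(c(x^+)-c(x)\big)=\chi+o(\|d_0\|^2).
$$
Subtract the second identity from the first, and use (3.3) and (5.1). This gives
$$
f_0(x^+)-f_0(x)-\alpha\nabla f_0(x)^Td=-(\tfrac12-\alpha)d_0^THd_0-(1-\alpha)\chi+o(\|d_0\|^2+\chi),
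$$
which is negative for large $k$. □

**Theorem 5.3.** *Under (H1)–(H6), $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$. As $\epsilon\to0$, all iterates up to the first with $\|x^k-x^*\|\le\epsilon$ have $O(\log(1/\epsilon))$ digits. Each call to ROUND made to produce them takes expected time polynomial in $\log(1/\epsilon)$.*

**Proof.** By (3.2),
$$
\nabla_x\mathcal L(x+d_0,\lambda)=(G-H)d_0+o(\|d_0\|).
$$
By (H6), this vector is, up to $o(\|d_0\|)$, a combination of the gradients at $x+d_0$ of the $h_j$ and of the $f_j$ with $j\in I^+$. The coefficients are $O(\|d_0\|)$. Subtract them from $\lambda$ to obtain $\hat\lambda$. The components indexed by $I^+$ remain positive, and $\nabla_x\mathcal L(x+d_0,\hat\lambda)=o(\|d_0\|)$.

Next, $c(x+d_0)=c(x)+N^Td_0+O(\|d_0\|^2)$, and the inequalities outside $I_k$ hold strictly at $x+d_0$. The complementarity conditions of the quadratic program therefore show that $(x+d_0,\hat\lambda)$ is a KKT pair of a perturbation of (P) of size $o(\|d_0\|)$. By Robinson's theorem,
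$$
\|x^k+d_0^k-x^*\|=o(\|d_0^k\|).
$$
In particular $\|d_0^k\|/\|x^k-x^*\|\to1$. Theorem 5.2 and (4.1) give $x^{k+1}=x^k+d_0^k+O(\|d_0^k\|^2)$, and the rate follows.

In Step 4 the points $y(\tau)$ are bounded and $\tau\ge\bar\tau/2$. The inputs of ROUND in iteration $k$ thus have length $O(1+|\log\|d_0^k\||)$. This is $O(\log(1/\epsilon))$ while $\|x^k-x^*\|>\epsilon$. Theorem 2.1 completes the proof. □

## 6. Examples

The following examples, with $b=2$, show that neither the rank condition nor the existence of one binary zero can be dropped from (H1).

**Example 6.1.** Let $h(x)=x_1^D+\dots+x_n^D-1$. Its rank is $n$, all its real zeros are regular, and $h(e_1)=0$. For $n>r(1,D)$, Theorem 2.1 shows that the binary points are dense in this hypersurface and can be found in expected polynomial time.

Now let $D\ge4$ be a power of two and let $n<4D$. The $D$-th power of an integer is congruent modulo $4D$ to $0$ if the integer is even and to $1$ if it is odd. So an integer solution of $\sum X_i^D=2^{kD}$ with $k\ge1$ has all $X_i$ even. By descent, the only binary zeros of $h$ are $\pm e_i$. This classical congruence shows that any valid threshold satisfies $r(1,D)\ge4D-1$ for these $D$. Adding unused variables does not help, so the hypothesis must concern the rank and not merely $n$.

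**Example 6.2.** The polynomial $3\|x\|^2-1$ has rank $n$ and a sphere of regular real zeros. It has no binary zero, because $1/3\notin\mathbb D$.

## 7. Concluding remarks

For a fixed polynomial system of high rank, one floating-point solution is enough to make exact floating-point solutions available, in expected polynomial time, near every regular real solution. A feasible descent SQP method can then maintain such equalities exactly, with no penalty parameter, and still converge superlinearly under the usual assumptions without strict complementarity.

The result establishes possibility and a complexity bound. We do not propose it as a practical code and report no numerical experiments. The threshold $r(p,D)$ rests on (R1) and (R3) and is very large, and we give no bound on the cost of finding $A$ and $z^*$.

It remains open whether a moderate threshold suffices, and whether the running time can also be made polynomial in the size of $h$. Randomness enters only through (R5), so a deterministic polynomial-time algorithm for four squares would make the whole procedure deterministic.
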